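# The Worst-Case Conservatism of Gain-Scheduled Dual Control Is Unbounded and NP-Hard to Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust dual controller must predict, before exploring, the performance attainable once the parameter estimate has moved. Tractable designs either freeze the estimate or use its change as a scheduling variable. For arbitrarily small $\epsilon>0$, we construct stable systems with three inputs and a single isotropic, unstructured uncertainty ball on which freezing predicts an $\ell_2$-gain of at most $\epsilon$. The gain-scheduling bound of Venkatasubramanian, Köhler, Berberich and Allgöwer lies in $[1,1+\epsilon]$ on these systems, however much is explored. The best gain that can be guaranteed over the ball is either at most $\epsilon$ or at least $1-\epsilon$, and deciding which is NP-hard. With a fourth input, the minimal exploration cost over all adaptive experiments is NP-hard to approximate within $2^{n_x^c}$, where $n_x$ is the state dimension and $c>0$ is a constant. These are worst-case results about guarantees for every plant in the ball. The performance result extends to Bayesian guarantees with exponentially small failure probability.

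## I. Introduction

In dual control, one input must both regulate a plant and reveal its parameters [1]. A tractable version of this problem first runs a targeted experiment and then applies a robust controller. The designs in [2], [3] predict how the experiment shrinks the uncertainty set, but keep its center at the initial estimate.

Venkatasubramanian, Köhler, Berberich and Allgöwer [4] removed this approximation by treating the change of the estimate as a scheduling variable. One linear matrix inequality (LMI) then guarantees performance for every outcome of the experiment. Their later work [5] adds excitation guarantees and keeps the controller structure. The LMI uses a common Lyapunov function, so it is natural to ask how much it loses and whether a better efficient design could recover the loss.

Existing lower bounds do not answer this question. The statistical bounds in [6], [7] exhibit plants on which every method needs many samples. Robustness analysis is NP-hard [8], [9], and the real structured singular value is hard even to approximate [10]. These are the closest results, but they use structured uncertainty and a fixed controller. In [4] the uncertainty is one full real block, and the controller may depend on it. For one full block, the stability radius [11] and the stabilizability radius [12] reduce to optimization over a few scalars. For finite-horizon costs of perturbed loops, semidefinite upper bounds are available [13]. The quantifier order "for every parameter there is a decision" is known to cause hardness in adjustable robust linear programming [14]. We know of no published counterpart for a ball of linear plants.

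We show that the loss in [4] is unbounded, both in performance and in exploration cost. We also show that, unless P = NP, no polynomial-time method is guaranteed to recover even a fixed percentage of the lost performance. In this worst-case sense the gain-scheduling bound is optimal among efficiently computable bounds. This is analogous to approximation resistance in combinatorial optimization [15].

Section II defines the problem and Section III provides the tools. Section IV contains the construction and the main theorems, and Section V concludes.

## II. Problem Statement

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, the $\ell_2$-norm of a signal, or the $\ell_2$-gain of a system. The unit delay is $\zeta$. For a polynomial $P(\zeta)$, $\|P\|_1$ and $\|P\|_2$ are norms of its coefficient vector, so that $\|P\|\le\|P\|_1$. We put $e_1=(1,0)^\top$.

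*Setting.* As in [4], consider

$$x(k+1)=\hat A_0x(k)+\hat B_0u(k)+\Delta\phi(k)+w(k),\qquad z=Cx+Du, \tag{1}$$

with $\phi=(x,u)$ and $x(0)=0$. The real matrix $\Delta$ is constant and unknown. The initial information matrix is $D_0=r^{-2}I$, so the initial uncertainty set is $\|\Delta\|\le r$.

During exploration, the $w(k)$ are independent $\mathcal N(0,I)$. After $T$ steps the information matrix of [4] is

$$D_T=D_0+c_\delta^{-1}\sum_{k<T}\phi(k)\phi(k)^\top,$$

where $c_\delta$ is the $(1-\delta)$-quantile of $\chi^2_N$ and $N=n_x(n_x+n_u)$. We write $\Delta=\Delta_s+\Delta_u$, where $\Delta_s$ is the change of the estimate and $\Delta_u$ is the remaining error.

*Control goal.* Let $\gamma(\Delta,K)$ be the gain from $w$ to $z$ under $u=Kx$, with value $\infty$ if the loop is not Schur stable. Put $\gamma^\star(\Delta)=\inf_K\gamma(\Delta,K)$. Redesigning the controller after exploration guarantees

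$$\gamma_{\rm re}(r_s,r_u)=\sup_{\|\Delta_s\|\le r_s}\ \inf_K\ \sup_{\|\Delta_u\|\le r_u}\gamma(\Delta_s+\Delta_u,K).$$

Freezing the estimate gives the prediction $\gamma_{\rm re}(0,r_u)$. The best guarantee over the initial set, even after perfect identification, is

$$\gamma_{\rm opt}=\gamma_{\rm re}(r,0)=\sup_{\|\Delta\|\le r}\gamma^\star(\Delta).$$

A *procedure* chooses inputs causally, possibly at random, stops at an almost surely finite stopping time $T$, and returns a gain $K$. It is *admissible for level $\gamma$* if $\Pr(\gamma(\Delta,K)\le\gamma)\ge0.9$ for every $\|\Delta\|\le r$. Given $Q,R\succ0$, the cost of an experiment is

$$\sum_{k<T}x(k+1)^\top Qx(k+1)+u(k)^\top Ru(k).$$

Let $J_{\rm opt}$ be the infimum, over admissible procedures, of the largest expected cost for $\|\Delta\|\le r$. We ask how closely an efficient design can approach $\gamma_{\rm opt}$ and $J_{\rm opt}$.

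## III. Preliminaries

### A. The gain-scheduling bound

The controller of [4] is $u=Kx+K_sw^s$ with $w^s=\Delta_s\phi$. It is designed on the system

$$x(k+1)=\hat A_0x(k)+\hat B_0u(k)+w(k)+w^s(k)+w^u(k),\qquad u=Kx+K_sw^s. \tag{2}$$

Fix $R_s,R_u\succ0$ and a gain level $\gamma$. By the bounded real lemma, the LMI in [4, Lemma 2] is feasible exactly when there are $K,K_s$, multipliers $\lambda_s,\lambda_u>0$ and $\vartheta<1$ such that $\hat A_0+\hat B_0K$ is Schur and

$$\|z\|^2+\lambda_s\|R_s^{1/2}\phi\|^2+\lambda_u\|R_u^{1/2}\phi\|^2\le\vartheta\,\mathcal S \tag{3}$$

for all $w,w^s,w^u\in\ell_2$. Here

$$\mathcal S=\gamma^2\|w\|^2+\lambda_s\|w^s\|^2+\lambda_u\|w^u\|^2,$$

and we have rescaled the multipliers of [4] by $\gamma$.

Suppose $w^s$ and $w^u$ are generated from $\phi$ by causal linear operators with

$$\|w^s\|\le\|R_s^{1/2}\phi\|,\qquad\|w^u\|\le\|R_u^{1/2}\phi\|. \tag{4}$$

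By (3) and the small gain theorem, the loop is then well posed and stable, and $\|z\|\le\gamma\|w\|$. For constant $\Delta_s$, the controller is a static state feedback.

Given a lower bound $\bar D_T\preceq D_T$, the design in [4] uses $R_u=\bar D_T^{-1}$ and any

$$R_s\succ(1+1/a)D_0^{-1}+(1+a)\bar D_T^{-1},\qquad a>0.$$

Thus $R_s\succ r^2I$ always holds, and $R_s=5r^2I$ is allowed when $\bar D_T\succeq D_0$. Let $\gamma_{\rm GS}(\bar D_T)$ be the infimum of the feasible levels. Let $\gamma_{\rm GS}$ be its infimum over $\bar D_T\succeq D_0$. Then $\gamma_{\rm opt}\le\gamma_{\rm GS}$.

### B. Static gains and perturbations

The next two facts are standard; compare [16] for the first.

**Lemma 1.** *If a dynamic linear time-invariant state feedback internally stabilizes (1) with gain less than $\gamma$, then so does a static one.*

*Proof.* Let $(A,B)$ be the plant, and let $\mathcal A,\mathcal C$ be the closed-loop state and output matrices. The bounded real lemma gives $\mathcal N\succ0$ with

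$$\begin{bmatrix}\mathcal A\\ \mathcal C\end{bmatrix}\mathcal N\begin{bmatrix}\mathcal A\\ \mathcal C\end{bmatrix}^\top\prec\operatorname{diag}\big(\mathcal N-\operatorname{diag}(I,0),\ \gamma^2I\big).$$

Let $\mathcal T$ map the closed-loop state to $(x,u)$, and put $\Sigma=\mathcal T\mathcal N\mathcal T^\top$. Deleting the rows and columns of the controller state gives

$$\begin{bmatrix}A&B\\C&D\end{bmatrix}\Sigma\begin{bmatrix}A&B\\C&D\end{bmatrix}^\top\prec\operatorname{diag}(\Sigma_{11}-I,\ \gamma^2I).$$

For $K=\Sigma_{21}\Sigma_{11}^{-1}$, a Schur complement shows that $\Sigma\succeq[I;K]\,\Sigma_{11}[I;K]^\top$. Substitution gives the bounded real inequality for $u=Kx$. ∎

**Lemma 2.** *Suppose $\Omega\phi$ is a subvector of $z$, with $\Omega$ invertible. If $\gamma(\Delta,K)\le\gamma$ and $\|E\Omega^{-1}\|\le a<1/\gamma$, then $\gamma(\Delta+E,K)\le\gamma/(1-a\gamma)$.*

*Proof.* Regard $E\phi$ as an extra disturbance. It is a feedback from $z$ with gain at most $a$, so the small gain theorem applies. ∎

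### C. Inversion of sparse polynomials with preview

For an integer $n_v$, define

$$d_j=\sum_{l=1}^6j^l(7n_v^6)^{l-1}\quad(1\le j\le n_v),\qquad d=3d_{n_v},\qquad\rho=1-\frac1{2d}.$$

The following lemma combines a fourth-moment argument for sparse polynomials [17] with Carleman's quenching function [18].

**Lemma 3.** *Let $\Pi$ be a real cubic form in $n_v$ variables with a coefficient of modulus at least $\mu>0$. Put $P(\zeta)=\Pi(\zeta^{d_1},\dots,\zeta^{d_{n_v}})$. For every $\tau\in(0,1)$ and integer $m\ge0$, there are real polynomials $V,V_0,V_1$ with*

$$PV=\zeta^m+V_0+\zeta^{m+1}V_1. \tag{5}$$

*With $M=6d\tau^{-79}/\mu$, they satisfy*

$$\|V\|_1\le M,\qquad\|V_1\|_1\le M\|P\|_1,\qquad\|V_0\|_1\le2d\tau+M\|P\|_1\rho^m.$$

*Proof.* All integrals use normalized arc length on the circle $|\zeta|=\rho$.

**Part I.** Consider a sum of six of the $d_j$, with repetitions allowed. Its digits in base $7n_v^6$ are the first six power sums of the indices. By Newton's identities, the sum determines the multiset of indices. Adding three fixed terms shows the same for sums of three.

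Hence distinct monomials of $\Pi$ give distinct powers of $\zeta$. Since $\rho^d\ge1/2$, Parseval's identity gives $\int|P|^2\ge\mu^2/4$.

Each coefficient of $P^2$ is a sum of at most $\binom63=20$ products of coefficients of $P$. Cauchy–Schwarz therefore gives $\int|P|^4\le20(\int|P|^2)^2$. By the Paley–Zygmund inequality, $|P|^2\ge\frac12\int|P|^2$ on a set of measure at least $1/80$. We can thus choose a set $\mathcal E$ of measure exactly $1/80$ on which $|P|\ge\mu/3$.

**Part II.** Let $\Psi$ be the outer function on $|\zeta|<\rho$ with boundary modulus $\tau^{-79}$ on $\mathcal E$ and $\tau$ elsewhere. The logarithm of this modulus has mean zero, so we may take $\Psi(0)=1$. Define

$$V=\sum_{j=0}^mv_j\zeta^j,\qquad v_j=\operatorname{Re}\int_{\mathcal E}\zeta^{m-j}\,\Psi/P.$$

Since $\sum_{l\ge0}\rho^l=2d$, we have $\|V\|_1\le M$.

Write $P=\sum_iP_i\zeta^i$. For $0\le l\le m$, the coefficient of $\zeta^{m-l}$ in $PV$ is

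$$\sum_{i\le m-l}P_iv_{m-l-i}=\operatorname{Re}\int_{\mathcal E}\zeta^l\Psi-\sum_{i>m-l}P_i\operatorname{Re}\int_{\mathcal E}\zeta^{l+i}\,\Psi/P.$$

Over the whole circle, $\int\zeta^l\Psi$ equals $1$ for $l=0$ and $0$ for $l>0$. The first term on the right differs from this value by at most $\tau\rho^l$. In the second term $l+i>m$, so its modulus, summed over $l$, is at most $M\|P\|_1\rho^m$.

Let $V_0$ collect the terms of $PV-\zeta^m$ of degree at most $m$, and let $\zeta^{m+1}V_1$ be the rest. The bound on $V_0$ follows, and $\|V_1\|_1\le\|P\|_1\|V\|_1$. ∎

### D. Satisfiability as a determinant identity

Take a 3-CNF formula with $n$ literal occurrences, where clause $k$ consists of occurrences $3k-2$, $3k-1$ and $3k$. Two occurrences *conflict* if they are complementary literals.

Let $c\in\mathbb R^2$. Let $\theta\in\mathbb R^\nu$ list the following free variables:

- $s_i$ for $1\le i\le n$;
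- $t_i$ for $i$ not divisible by $3$;
- $Z_{ij}$ for all ordered pairs that do not conflict, including $i=j$.

Then $8\le\nu\le2n^2$. Set $t_{3k}=c_2-t_{3k-1}-t_{3k-2}$, and set $Z_{ij}=0$ for conflicting pairs. In the $n_v=2n+2$ indeterminates $\xi_*,\xi_0,\xi_1,\dots,\xi_n,\alpha_1,\dots,\alpha_n$, define

$$f=\sum_{i=1}^n\alpha_i\Big(s_i\xi_*+t_i\xi_0+\sum_{j=1}^nZ_{ij}\xi_j\Big),\qquad g=c_1\xi_*+c_2\xi_0+\sum_{j=1}^nt_j\xi_j. \tag{6}$$

Both are linear in $(c,\theta)$, so we can write $(f,g)^\top=F_cc+F_\theta\theta$. For $X\in\mathbb R^{\nu\times2}$, put

$$G_X=F_c+F_\theta X.$$

The determinant of this $2\times2$ matrix is a cubic form. We regard $F_c$, $F_\theta$ and $G_X$ as filters by replacing the indeterminates, in the order listed, with $\zeta^{d_1},\dots,\zeta^{d_{n_v}}$. These filters have no constant term. Each free variable occurs in at most four terms of (6), so $\|F_\theta\|\le4\nu$.

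**Lemma 4.**

*(i) If the formula is satisfiable, there are $X^*$ and a polynomial $S(\zeta)$ with $\|X^*\|_F\le\sqrt\nu$, $\|S\|_2\le\sqrt n$ and $[1,\,-S]\,G_{X^*}=0$.*

*(ii) Let $\omega\ge1$ and $\|X\|\le\omega$. If the formula is unsatisfiable, or if $X=0$, then the form $\det G_X$ has a coefficient of modulus at least $1/(63\omega)$.*

*Proof.* The columns of $G_X$ correspond to $c=(1,0)$ and $c=(0,1)$. We mark their variables by one and two primes, respectively.

(i) Choose one true occurrence in each clause, and let $\sigma\in\{0,1\}^n$ indicate the choice. Take

$$(s',t',Z')=(\sigma,0,0),\qquad(s'',t'',Z'')=(0,\sigma,\sigma\sigma^\top).$$

These values obey the constraints on $t$ and $Z$. In both columns $f=Sg$ with $S=\sum_i\sigma_i\alpha_i$. Each row of $X^*$ has at most one nonzero entry, equal to $1$.

(ii) In $\det G_X=f'g''-f''g'$, the coefficients of $\alpha_i\xi_*^2$ and $\alpha_i\xi_*\xi_0$ are

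$$\pi_1=-s_i'',\qquad\pi_2=s_i'-t_i''.$$

If $X=0$, then $\pi_2=-1$ for $i=3$.

Now let the formula be unsatisfiable. Every clause contains an occurrence with $t_i''\ge1/3$; choose one in each clause. Two chosen occurrences $i,j$ conflict, since otherwise all could be made true. The coefficient of $\alpha_i\xi_*\xi_j$ is then $\pi_3=s_i't_j''-s_i''t_j'$. Since $|t_j'|,|t_j''|\le3\omega$,

$$\tfrac19\le t_i''t_j''=\pi_3-\pi_1t_j'-\pi_2t_j''\le7\omega\max_l|\pi_l|.\qquad∎$$

## IV. Limits of Dual Control

Section IV-A turns a formula into a control problem. Section IV-B proves the main results, and Section IV-C discusses their scope.

### A. Construction

In the plant below, a disturbance travels through a long delay line. A well-known input $u_a$ enters the same line, but reacts one step too late. Two weak inputs $u_c$ act early enough, through $G_X$, where $X$ is a scaled block of $\Delta$. Together the inputs can reject the disturbance unless $\det G_X$ nearly vanishes.

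*Parameters.* Fix $\epsilon\le10^{-3}$ with $1/\epsilon$ an integer. Call a quantity *moderate* if it is at most $(n/\epsilon)^k$ for an absolute constant $k$.

In Lemma 3, take $\tau=\epsilon/(32d)$ and $\mu=\epsilon/(63\nu)$. Then $M$ is moderate, and so is $\|\det G_X\|_1$ for $\|X\|\le\nu/\epsilon$. Put

$$m=2dk_1\lceil\log_2(n/\epsilon)\rceil,$$

so that $\rho^m\le(n/\epsilon)^{-k_1}$. Choose the absolute integer $k_1$ large enough. Whenever Lemma 4(ii) applies with $\omega=\nu/\epsilon$, identity (5) then holds for $P=\det G_X$ with

$$\|V_0\|_1\le\epsilon/8,\qquad\|V\|_1\text{ and }\|V_1\|_1\text{ moderate}. \tag{7}$$

The remaining scales are powers of a large number $\Gamma$:

$$\kappa=\Gamma^{-4},\qquad r=\nu\kappa,\qquad r_T=\Gamma^{-5}.$$

We write $\tilde O(\Gamma^j)$ for a quantity bounded by $\Gamma^j$ times a moderate factor that is independent of $\Gamma$. We take $\Gamma=(n/\epsilon)^{k_0}$, with the absolute integer $k_0$ so large that each of the finitely many terms $\tilde O(\Gamma^{-1})$ below is at most $\epsilon^3$.

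*Plant.* There are two versions. System I has inputs $u=(u_a,u_c)\in\mathbb R\times\mathbb R^2$ and parameter $\beta=0$. System II has a further scalar input $u_b$, listed last, and $\beta=1/30$.

The state is $x=(p,h_1,\dots,h_{m+1})$. All blocks lie in $\mathbb R^{\nu+4}$, and $p=(p_a,p_b,p_c,p_\theta)$ has components of dimensions $1,1,2,\nu$. The subscripts $a,b,c,\theta,h$ also select the corresponding components of disturbances and rows of matrices. The nominal model $(\hat A_0,\hat B_0)$ is

$$p_a^+=u_a,\quad p_b^+=5ru_b,\quad p_c^+=\kappa\Gamma u_c,\quad p_\theta^+=0,\quad h_1^+=\Gamma p,\quad h_{j+1}^+=h_j,$$

with $u_b=0$ in System I. The matrix $\hat A_0$ is nilpotent.

*Output.* Put $\eta=\epsilon^2/(32n\nu)$ and $W=\eta\operatorname{diag}(1,n/\epsilon)$. Define

$$\sum_{j=0}^{m+1}L_j\zeta^j=\big[\ \zeta^{m+1}e_1,\ \ \beta\zeta^me_1,\ \ \Gamma^{-1}WF_c,\ \ WF_\theta\ \big],$$

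$$y=L_0p+\Gamma^{-1}\sum_{j=1}^{m+1}L_jh_j,\qquad z=(y,\Omega\phi).$$

The diagonal matrix $\Omega$ equals $\Gamma^{-3}$ on $(x,u_a)$ and $\Gamma^{-5}$ on the other inputs. Thus $|z|^2$ is positive definite in $(x,u)$. For System II, the exploration weights are

$$Q=\Gamma^{-12}I,\qquad R=\operatorname{diag}(\Gamma^{-12}I_3,\ 2r^2).$$

*Size.* We have $n_x\le\operatorname{poly}(n)\log(1/\epsilon)$. All data are rational, with numerators and denominators bounded by a polynomial in $n/\epsilon$. Both systems can be written down in time polynomial in $n$ and $\log(1/\epsilon)$.

*Response.* Let $w'(k)=x(k+1)-\hat A_0x(k)$ be the total forcing of the state. Solving the delay lines gives

$$y=(\zeta^{m+2}w_a'+\beta\zeta^{m+1}w_b')e_1+\zeta W(\Gamma^{-1}F_cw_c'+F_\theta w_\theta')+Hw_h' \tag{8}$$

for a filter $H$, with

$$\|WF_\theta\|\le\epsilon/8,\qquad\|H\|=\tilde O(\Gamma^{-1}),\qquad\|x\|\le\tilde O(\Gamma)\|w'\|. \tag{9}$$

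By the last bound and the small gain theorem, every plant with $\|\Delta\|\le\Gamma^{-3}$ is open-loop stable. This includes the initial set.

### B. Theoretical analysis

We first describe two ways in which the weak inputs can lose their effect. Let $\Lambda$ map $u_c$ to the signal in $\mathbb R^\nu$ whose components $s_{3k}$ all equal $-\kappa\zeta^{d_2-d_1}u_{c,2}$ and whose other components vanish. This operator is strictly causal, and $\|\Lambda\|\le\kappa\sqrt n\le r$.

**Proposition 1.** *Consider a trajectory with $w_c'=\kappa\Gamma u_c$ and $w_h'=0$.*

*(i) If the formula is satisfiable and $w_\theta'=\kappa X^*u_c$, then $|w_a'(0)+\beta w_b'(1)|\le(1+\epsilon/2)\|y\|$.*

*(ii) For any formula, if $w_\theta'=\Lambda u_c$, then $|w_a'(0)+\beta w_b'(1)|\le\|y\|$.*

*Proof.* (i) The middle term of (8) is $\kappa\zeta WG_{X^*}u_c$. The filter $\psi=[1,\,-(\epsilon/n)S]$ satisfies $\psi W=\eta[1,\,-S]$, so it annihilates this term by Lemma 4(i). Hence

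$$\psi y=\zeta^{m+2}w_a'+\beta\zeta^{m+1}w_b'.$$

Evaluate at time $m+2$ and apply Cauchy–Schwarz, using $\|\psi\|_2^2\le1+\epsilon^2$.

(ii) Put $c=u_c$ and $\theta=\kappa^{-1}\Lambda u_c$ in (6). Then $f=\sum_k\alpha_{3k}(s_{3k}\xi_*+c_2\xi_0)=0$. The same argument now applies with $\psi=[1,\,0]$. ∎

The next proposition gives a good controller when the determinant does not vanish. Only two columns of $\Delta$ have to be known accurately.

**Proposition 2.** *Let $Y\in\mathbb R^{n_x\times2}$ satisfy $\|Y\|\le\nu/\epsilon$. Suppose the formula is unsatisfiable or $Y=0$. Then there is a gain $K$ such that*

$$\gamma(\Delta,K)\le2\beta+\epsilon$$

*for every $\Delta$ with $\|\Delta\|\le\Gamma^{-3}$ whose two $u_c$-columns are within $r_T$ of $\kappa Y$ in spectral norm.*

*Proof.* We set $u_b=0$ and remove this input.

**Part I.** Consider first the plant with $\Delta\phi=\kappa Yu_c$. Put $X=Y_\theta$, take $V,V_0,V_1$ as in (7), and define

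$$\Phi=-\eta^{-1}V\operatorname{adj}(G_X)e_1.$$

This polynomial vector has moderate norm and no constant term. It satisfies $WG_X\Phi=-PVe_1$.

The controller computes $\hat w=p_a-\zeta(u_a+\kappa Y_au_c)$, which equals $\zeta w_a$. It applies

$$u_c=\kappa^{-1}\Phi\hat w,\qquad u_a=(V_1-Y_a\Phi-\beta\zeta^{-1}Y_b\Phi)\hat w.$$

This law is causal because $\Phi$ has no constant term. If $w=0$, then $\hat w(k)=0$ for $k\ge1$ from any initial state. The input and the state then vanish in finite time, so the loop is internally stable.

The forcing is

$$\begin{aligned}
w_a'&=(V_1-\beta\zeta^{-1}Y_b\Phi)\hat w+w_a, & w_b'&=Y_b\Phi\hat w+w_b,\\
w_c'&=(\Gamma I+Y_c)\Phi\hat w+w_c, & w_\theta'&=X\Phi\hat w+w_\theta,\\
w_h'&=Y_h\Phi\hat w+w_h.
\end{aligned}$$

Insert these expressions into (8). The terms containing $Y_b$ cancel. Up to a signal of norm $\tilde O(\Gamma^{-1})\|w\|$,

$$y=\zeta(\zeta^m+\zeta^{m+1}V_1-PV)\hat w\,e_1+\beta\zeta^{m+1}w_be_1+\zeta WF_\theta w_\theta.$$

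By (5), the polynomial in parentheses is $-V_0$. Therefore $\|y\|\le(\beta+\epsilon/4+\tilde O(\Gamma^{-1}))\|w\|$.

The gains from $w$ to $u_a$, $w'$, $x$ and $u_c$ are $\tilde O(1)$, $\tilde O(\Gamma)$, $\tilde O(\Gamma^2)$ and $\tilde O(\Gamma^4)$, respectively. Hence $\|\Omega\phi\|\le\tilde O(\Gamma^{-1})\|w\|$. The closed-loop gain is thus less than $\gamma_1=\beta+\epsilon/3$. By Lemma 1, a static gain $K$ achieves the same bound.

**Part II.** Let $E$ be the difference between a plant in the statement and the plant of Part I. Its $(x,u_a)$-columns have norm at most $\Gamma^{-3}$, and its $u_c$-columns have norm at most $\Gamma^{-5}$. Hence $\|E\Omega^{-1}\|\le2$. Lemma 2 bounds the gain by $\gamma_1/(1-2\gamma_1)\le2\beta+\epsilon$. ∎

We can now show that it is NP-hard to decide whether freezing or scheduling gives the correct prediction.

**Theorem 1.** *System I has the following properties.*

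*(i) For every formula, $\gamma_{\rm re}(0,r_T)\le\epsilon$, and $1\le\gamma_{\rm GS}(\bar D_T)\le1+\epsilon$ for all $\bar D_T\succeq D_0$.*

*(ii) If the formula is unsatisfiable, then $\gamma_{\rm opt}\le\gamma_{\rm re}(r/\epsilon,r_T)\le\epsilon$.*

*(iii) If the formula is satisfiable, then $\gamma_{\rm opt}\ge1-\epsilon$. More precisely, there is $\Delta^*$ with $\|\Delta^*\|_F\le r/2$ such that $\gamma^\star(\Delta)\ge1-\epsilon$ whenever $\|\Delta-\Delta^*\|\le\epsilon r_T/2$.*

*Proof.* **Part I.** The first claim in (i) is Proposition 2 with $Y=0$. For (ii), apply Proposition 2 with $\kappa Y$ equal to the $u_c$-columns of $\Delta_s$, noting that $r/\epsilon+r_T\le\Gamma^{-3}$.

**Part II.** To bound $\gamma_{\rm GS}(\bar D_T)$ from above, take

$$K=0,\quad K_s=0,\quad R_s=5r^2I,\quad\gamma=1+\epsilon,\quad\lambda_s=\lambda_u=2\gamma^2/\epsilon.$$

Then $w'=w+w^s+w^u$. By (8) and (9), $\|z\|\le(1+\epsilon/4)\|w'\|$ and $r\|\phi\|\le\tilde O(\Gamma^{-3})\|w'\|$. Since $R_u\preceq r^2I$, the left side of (3) is at most $(1+3\epsilon/4)\|w'\|^2$. Cauchy–Schwarz gives $\|w'\|^2\le\mathcal S/(1+\epsilon)$, so (3) holds.

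For the lower bound, suppose (3) holds at level $\gamma$. Take $w^u=0$, and let $w^s$ equal $\Lambda u_c$ in its $\theta$-components and zero elsewhere. This choice satisfies (4). Let $w$ be a unit impulse in component $a$ at time $0$. Since $\Lambda$ is strictly causal, $u(0)=0$ and $w_a'(0)=1$. Proposition 1(ii) gives $1\le\|z\|\le\gamma$.

**Part III.** Let $\Delta^*$ contain $\kappa X^*$ in the $\theta$-rows and $u_c$-columns, and zeros elsewhere. Then $\|\Delta^*\|_F\le\kappa\sqrt\nu\le r/2$. With the same impulse, Proposition 1(i) gives $\gamma^\star(\Delta^*)\ge1/(1+\epsilon/2)$.

Now suppose $\|\Delta-\Delta^*\|\le\epsilon r_T/2$ and $\gamma(\Delta,K)\le\gamma<1$. Lemma 2 with $a=\epsilon/2$ gives $1/\gamma-\epsilon/2\le1+\epsilon/2$. Hence $\gamma\ge1/(1+\epsilon)\ge1-\epsilon$. ∎

In System II, gain scheduling succeeds by learning the expensive input $u_b$. Deciding whether this expense is necessary is again NP-hard.

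**Theorem 2.** *Consider System II with level $\gamma=1/6$ and $\delta=0.1$.*

*(i) For every formula, the LMI of [4] is feasible for $\bar D_T=r^{-2}\operatorname{diag}(I,\beta^{-4})$. One input pulse followed by a gain-scheduled controller is an admissible procedure of expected cost $O(n_x)$.*

*(ii) For every formula, if the LMI of [4] is feasible for some $\bar D_T$, then every experiment with $D_T\succeq\bar D_T$ costs at least $0.88c_\delta>1$.*

*(iii) If the formula is satisfiable, then $J_{\rm opt}\ge1$.*

*(iv) If the formula is unsatisfiable, then $J_{\rm opt}\le\epsilon$, and two input pulses suffice.*

*Proof.* **Part I.** Choose $K$ and $K_s$ so that

$$u_a=-w_a^s,\qquad u_c=0,\qquad u_b=-\frac{p_a/\beta+w_b^s}{5r}.$$

Put $\bar w=w+w^u$ and $\Xi=\|\bar w\|/\beta+\|w^s\|$. In (2) we then have $w_a'=\bar w_a$ and $w_b'=\bar w_b-\zeta\bar w_a/\beta$. The other components of $w'$ are those of $\bar w+w^s$. The terms in $\bar w_a$ cancel in (8), and we obtain

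$$\|z\|\le(\beta^2+\epsilon)\Xi\le2\beta^2\Xi,\qquad r\|u_b\|\le\Xi/5,\qquad r\|(x,u_a)\|\le\tilde O(\Gamma^{-3})\Xi.$$

Take $R_s=5r^2I$, $R_u=3\bar D_T^{-1}$, $\lambda_s=16\beta^4$ and $\lambda_u=1$. The three terms on the left of (3) are at most $4\beta^4\Xi^2$, $5\beta^4\Xi^2$ and $\frac14\beta^4\Xi^2$. Cauchy–Schwarz gives

$$\beta^4\Xi^2\le\big(37\beta^2+\tfrac1{16}\big)\mathcal S.$$

Since $9.25\,(37/900+1/16)<0.96$, inequality (3) holds. It also holds for the smaller weight $R_u=\bar D_T^{-1}$.

Now apply the pulse $u_b(0)=U$ with $U^2=10n_x/(\beta^4r^2)$. Let $\Delta_s$ have last column $(x(1)-\hat B_0u(0))/U$ and zeros elsewhere. By Markov's inequality, with probability at least $0.9$ this column has error at most $\beta^2r$. On that event,

$$\|\Delta_s\|\le2r,\qquad\Delta_u^\top\Delta_u\preceq2\bar D_T^{-1}.$$

So (4) holds with $R_u=3\bar D_T^{-1}$, and the scheduled gain achieves level $1/6$. If the scheduled gain is undefined, return zero. The expected cost is at most

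$$2r^2U^2+\Gamma^{-12}(36r^2U^2+n_x)=O(n_x).$$

**Part II.** For $0<\varrho\le r$ and every real $t$,

$$\max_\pm|1+(5r\pm\varrho)t|\ge\frac{\varrho}{5r}. \tag{10}$$

Indeed, $(5r+\varrho)(1+(5r-\varrho)t)-(5r-\varrho)(1+(5r+\varrho)t)=2\varrho$.

Let $\bar d$ be the last diagonal entry of $\bar D_T$, and put $\varrho=\min(r,\bar d^{-1/2})$. Take $w$ and $w^s$ as in the lower bound in Part II of the proof of Theorem 1. Let $w^u$ equal $\pm\varrho u_b$ in component $b$ and zero elsewhere. Condition (4) holds because $u_b^2\le\bar d\,\phi^\top\bar D_T^{-1}\phi$.

For both signs, $u(0)=0$ and $u(1)=Kx(1)$ take the same values. Moreover, $w_a'(0)=1$ and $w_b'(1)=(5r\pm\varrho)u_b(1)$. Proposition 1(ii) and (10) give $\varrho/(5r)\le1/6$. Hence $\bar d\ge1.44r^{-2}$.

It follows that $D_T\succeq\bar D_T$ requires $\sum_ku_b(k)^2\ge0.44c_\delta r^{-2}$. The cost is therefore at least $0.88c_\delta$. Comparison with $\chi_2^2$ gives $c_\delta\ge2\ln10$.

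**Part III.** We use the usual two-plant change of measure; compare [7], [19]. Form $\Delta^\pm$ from $\Delta^*$ by placing $\pm r$ in row $b$ of the $u_b$-column. The two nonzero blocks occupy disjoint rows and columns, so $\|\Delta^\pm\|=r$.

Under any fixed $K$, a unit impulse in component $a$ produces the same $u_b(1)$ on both plants. Proposition 1(i) and (10) give

$$\max_\pm\gamma(\Delta^\pm,K)\ge\frac1{5(1+\epsilon/2)}>\frac16.$$

For an admissible procedure, the event $\mathcal F=\{\gamma(\Delta^+,K)\le1/6\}$ therefore has probability at least $0.9$ under $\Delta^+$ and at most $0.1$ under $\Delta^-$.

The conditional means of $x(k+1)$ under the two plants differ by a vector of length $2r|u_b(k)|$. By the chain rule, the relative entropy of the observations up to time $\min(T,l)$ is at most $2r^2\,\mathbb E_+\sum_{k<T}u_b(k)^2$. Apply the data processing inequality to $\mathcal F\cap\{T\le l\}$ and let $l\to\infty$. This gives

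$$2r^2\,\mathbb E_+\sum_{k<T}u_b(k)^2\ge0.8\ln9>1.$$

The left side is part of the expected cost.

**Part IV.** Put $U=10n_x\Gamma^5$. Apply $u_c(0)=(U,0)$ and $u_c(1)=(0,U)$, with all other inputs zero. Estimate the two $u_c$-columns of $\Delta$ by

$$\big(x(k+1)-\hat A_0x(k)-\hat B_0u(k)\big)/U,\qquad k=0,1.$$

The errors are $w(0)/U$ and $(w(1)+\Delta_Ax(1))/U$, where $\Delta_A$ consists of the $x$-columns of $\Delta$.

With probability at least $0.9$, we have $|w(0)|^2+|w(1)|^2\le20n_x$. The noise terms then have joint norm at most $r_T/2$, and

$$|\Delta_Ax(1)|/U\le r(\kappa\Gamma+r+r_T)=\tilde O(\Gamma^{-7}).$$

Round the estimate to a grid, with error at most $r_T/4$, and call the result $\kappa Y$. Return the gain of Proposition 2 if $\|Y\|\le\nu/\epsilon$, and zero otherwise. On the event above, that proposition applies and gives a gain of at most $2\beta+\epsilon<1/6$.

Finally, $\mathbb E(|x(1)|^2+|x(2)|^2)=\tilde O(\Gamma^6)$. The expected cost is thus $\Gamma^{-12}\tilde O(\Gamma^{10})\le\epsilon$. ∎

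Call a design method *sound* if it never reports a level below $\gamma_{\rm opt}$.

**Corollary 1.**

*(i) Fix $\epsilon$ as above. Suppose a sound polynomial-time method reports a level at most $(1-2\epsilon)\gamma_{\rm GS}$ on every instance with $\gamma_{\rm opt}\le\epsilon\gamma_{\rm GS}$. Then P = NP.*

*(ii) If such levels merely have sound certificates of polynomial length that can be checked in polynomial time, then NP = coNP.*

*(iii) For an absolute $c>0$, it is NP-hard to approximate $\gamma_{\rm opt}$ with three inputs, or $J_{\rm opt}$ with four inputs, within a factor $2^{n_x^c}$.*

*Proof.* By Theorem 1, an unsatisfiable formula gives an instance with $\gamma_{\rm opt}\le\epsilon\gamma_{\rm GS}$. The reported level is then at most $(1-2\epsilon)(1+\epsilon)<1-\epsilon$. For a satisfiable formula, no such level is sound. The method therefore decides satisfiability, and a certificate proves unsatisfiability. This gives (i) and (ii).

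For (iii), take $\epsilon=2^{-n-10}$. The gaps in Theorems 1 and 2 exceed $2^n$, while $n_x$ is polynomial in $n$. ∎

In [4], the initial set comes from a Gaussian posterior. For $D_0=r^{-2}I$, the entries of $\Delta$ are independent $\mathcal N(0,r^2/c_\delta)$. For small $\delta$, the hardness persists even if a design may discard any set of plants of probability $\delta$.

**Corollary 2.** *Fix $\epsilon$. For System I one can compute $\delta$, with polynomially many binary digits, such that the $(1-\delta)$-quantile of $\gamma^\star(\Delta)$ under this posterior is at most $\epsilon$ for unsatisfiable formulas and at least $1-\epsilon$ for satisfiable ones.*

*Proof.* Since $\Pr(\|\Delta\|_F\le r)=1-\delta$, the first claim follows from Theorem 1(ii).

For the second, put $t=\epsilon r_T/(2r)$ and $\delta=2^{-2N/t^2}$. The number $2N/t^2$ is a polynomially bounded integer. We have $c_\delta\ge2\ln(1/\delta)\ge2N/t^2$. By Markov's inequality, the ball $\mathcal B=\{\|\Delta\|_F\le tr\}$ has probability at least $1/2$.

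Chernoff's bound gives $\delta\le2^{N/2}e^{-c_\delta/4}$. Shifting the Gaussian density, and using the symmetry of $\mathcal B$ and $\|\Delta^*\|_F\le r/2$, we obtain

$$\Pr(\Delta\in\Delta^*+\mathcal B)\ge\tfrac12e^{-c_\delta/8}\ge\tfrac12\,2^{-N/4}\sqrt\delta>\delta.$$

By Theorem 1(iii), $\gamma^\star\ge1-\epsilon$ on $\Delta^*+\mathcal B$. ∎

### C. Discussion

Any unsatisfiable formula gives an example of how much [4] can lose. In System I, redesign after exploration achieves a gain smaller by a factor $1/\epsilon$, on a ball larger by the same factor. In System II, it meets the same specification at an exploration cost smaller by a factor $1/\epsilon$. The cause is the operator $\Lambda$: the LMI also protects against dynamic perturbations, although the true error is constant. Tightening the Young inequality in [4, Proposition 1] cannot remove the loss, since our lower bounds use only $R_s\succeq r^2I$.

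Satisfiable formulas show why the loss cannot be removed efficiently in general. On them, the gain-scheduling bound is within $2\epsilon$ of the optimum, while freezing the estimate is too optimistic by a factor of at least $(1-\epsilon)/\epsilon$. Nonlinear causal controllers do no better on $\Delta^*$, because $|u_a(0)\pm1|\ge1$ for one sign of the impulse.

Corollary 1(ii) covers parameter-dependent Lyapunov functions, dynamic multipliers and sum-of-squares certificates of polynomial bit length. It applies even if they are found by an unlimited nonconvex search. For fixed $\epsilon$, all numbers in Systems I and II and the required accuracy ratio $r/r_T$ are polynomially bounded, so the hardness does not come from exponentially fine precision.

The inapproximability of $\gamma_{\rm opt}$ also holds with the $\mathcal H_2$-norm, the criterion of [5], in place of the $\ell_2$-gain. The lower bound at $\Delta^*$ uses a single impulse, and the $\mathcal H_2$-norm is at most $\sqrt{n_x}$ times the gain.

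The results have two limitations. First, the state dimension grows with the formula, with a large exponent, so nothing follows about small or typical plants. Second, Corollary 2 needs exponentially small $\delta$. The size of the program in [4] does not depend on $\delta$, but sampling methods whose effort grows with $1/\delta$ [20] are not excluded.

## V. Conclusion

Accounting exactly for the change of the estimate in robust dual control is NP-hard, already for stable plants with three inputs and one unstructured ball. Gain scheduling can lose an arbitrary factor in performance and, with four inputs, in exploration cost. Unless P = NP, no sound polynomial-time design is guaranteed to recover a fixed percentage of the lost performance. We leave open whether the same holds with one or two inputs, and which classes of plants admit better efficient designs.
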